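\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cS}{{\cal S}}
\newcommand{\rE}{{\rm E}}
\newcommand{\rR}{\mathbb R}
\newcommand{\one}{{\bf 1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{{\bf The best attainable rates for distribution functions in supersmooth measurement error models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A distribution function from a Sobolev class, with no tail condition, is to be estimated at a point from data with additive errors of known distribution. Dattner and Reiser (2013) obtained a logarithmic rate of convergence under two assumptions on the error characteristic function: its modulus is of exact order $\exp(-\gamma|\omega|^\beta)$, and it is at least $1-O(|\omega|^\tau)$ near the origin. We determine how small the minimax risk can be when the error distribution ranges over all those satisfying the first assumption, or both.

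Under the first assumption alone, some error distribution permits the parametric rate $n^{-1/2}$ if and only if $\beta<1$. For $\beta\geq1$ every rate slower than $n^{-1/2}$ is still permitted by some error distribution. These distributions have very heavy tails. Under both assumptions the logarithmic rate is optimal. For Sobolev index above $1/2$, the largest possible gain in the exact asymptotic risk then amounts to replacing $n$ by $n^{1+1/(2\tau)}$.
\end{abstract}

\noindent{\bf Keywords: deconvolution, error in variables, minimax lower bound, parametric rate.}

\section{Introduction}
This work concerns the estimation of a proportion, such as the prevalence of a disease, when the variable that defines it is recorded with error. The difficulty of the problem is customarily measured by the decay of the error characteristic function $\phi_\epsilon$. Logarithmic rates under exponential decay go back to Carroll and Hall (1988) and Fan (1991). The parametric rate for a distribution function has been obtained when $|\phi_\epsilon(\omega)|$ decays like a power of $|\omega|^{-1}$ smaller than $1/2$; see Hall and Lahiri (2008), Dattner, Goldenshluger and Juditsky (2011) and S\"ohl and Trabs (2012).

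Dattner and Reiser (2013) studied supersmooth errors, for which $|\phi_\epsilon(\omega)|$ is of order $\exp(-\gamma|\omega|^\beta)$. Adding a local condition on $|\phi_\epsilon|$ at the origin, they proved that a direct inversion estimator has risk $O\{(\ln n)^{-(\alpha+1/2)/\beta}\}$ over the Sobolev class of index $\alpha>-1/2$. They noted that this rate is optimal for $\alpha>1/2$ under further conditions on the errors. Such conditions are usual in lower bounds. Fan (1991) restricts the tails of the error distribution, while Butucea and Tsybakov (2008), Dattner et al.\ (2011) and Pensky (2017) bound derivatives of $\phi_\epsilon$. Later work has shown that zeros of $\phi_\epsilon$ can make deconvolution slower (Belomestny and Goldenshluger 2021, Goldenshluger and Kim 2021), and has relaxed the smoothness required of the estimated distribution (Mynbaev, Martins-Filho and Brown 2026). These papers do not say how small the risk can be under the hypotheses of Dattner and Reiser alone.

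We answer this question, both with and without the local condition. Our results are the following.
\begin{enumerate}
\item Without the local condition, the parametric rate has a threshold at $\beta=1$. For each $\beta<1$ we construct a supersmooth error density for which the direct inversion estimator converges at the rate $n^{-1/2}$ on every Sobolev class. For $\beta\geq1$ we prove that no estimator attains this rate, for any supersmooth error density.
\item The latter lower bound cannot be strengthened. Every rate slower than $n^{-1/2}$ is attained for some supersmooth error density.
\item With the local condition, the logarithmic rate is optimal for all $\alpha>-1/2$ and no further hypothesis is needed. For $\alpha>1/2$ we find sharp limits for the asymptotic minimax constant. The lower limit depends on the exponent in the local condition.
\end{enumerate}

Section 2 describes the problem and states the theorems. Section 3 discusses their scope, and the appendix contains the proofs.

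\section{The estimation problem}
\subsection{Deconvolution estimator}
We observe $Y_j=X_j+\epsilon_j$, $j=1,\ldots,n$. All the variables on the right are independent, the $X_j$ have distribution $F_X$, and the $\epsilon_j$ have a known density $f_\epsilon$ which does not depend on $n$. For an integrable function $g$ put
\[
\phi_g(\omega):=\int g(x)e^{i\omega x}dx,\qquad
\|g\|_\cS^2:=\frac1{2\pi}\int|\phi_g(\omega)|^2(1+\omega^2)^\alpha d\omega ,
\]
and call the support of $\phi_g$ the spectrum of $g$. We write $\phi_\epsilon$ and $\phi_X$ for the characteristic functions of $\epsilon_j$ and $X_j$.

\begin{definition}
For $\alpha>-1/2$ and $L>0$, the class $\cS_\alpha(L)$ consists of the distributions having a density $f_X$ with $\|f_X\|_\cS\leq L$. The minimax risk at $x_0$ is
\[
R_n:=\inf_{\tilde F}\sup_{F_X\in\cS_\alpha(L)}\big\{\rE|\tilde F-F_X(x_0)|^2\big\}^{1/2},
\]
where the infimum is over all estimators.
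\end{definition}

The direct inversion estimator with cut-off $\lambda$ is
\begin{equation}\label{eq:est}
\hat F_\lambda(x_0):=\frac12-\frac1n\sum_{j=1}^nI_\lambda(Y_j-x_0),\qquad
I_\lambda(y):=\frac1\pi\int_0^\lambda\frac1\omega\,\Im\Big\{\frac{e^{i\omega y}}{\phi_\epsilon(\omega)}\Big\}d\omega ,
\end{equation}
the integral being improper at zero. Fix $\beta,\gamma>0$ and let $\Phi(\omega):=\exp(-\gamma|\omega|^\beta)$. The two hypotheses of Dattner and Reiser (2013) are these.

\begin{assumption}\label{as:global}
For some $c_0,c_1>0$ we have $c_0\Phi\leq|\phi_\epsilon|\leq c_1\Phi$ on $\rR$.
\end{assumption}

\begin{assumption}\label{as:local}
For some $\tau\in(0,2]$ and $b_\epsilon>0$ we have $|\phi_\epsilon(\omega)|\geq1-b_\epsilon|\omega|^\tau$ in a neighborhood of zero.
\end{assumption}

\subsection{Attainable rates}
We first impose Assumption~\ref{as:global} only. For $\beta<1$ the variance of (\ref{eq:est}) can stay bounded as the cut-off grows, so that there is no trade-off between bias and variance.

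\begin{theorem}\label{th:rootn}
Let $0<\beta<1$, $\gamma>0$ and $0<\eta<1$. There is an error density satisfying Assumption~\ref{as:global} with $c_0=1-\eta$ and $c_1=1+\eta$ that has the following property. For every $\alpha>-1/2$ and $L>0$ there is a constant $C$ such that
\[
\sup_{F_X\in\cS_\alpha(L)}{\rm var}\{\hat F_\lambda(x_0)\}\leq\frac Cn
\qquad\text{for all }n\geq1,\ \lambda\geq1,\ x_0\in\rR .
\]
With $\lambda=e^n$, the maximal root mean squared error of $\hat F_\lambda(x_0)$ over each $\cS_\alpha(L)$ is $O(n^{-1/2})$.
\end{theorem}

No such example exists with the decay of the Cauchy or the normal characteristic function.

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:global} hold with $\beta\geq1$. Then $\sqrt n\,R_n\to\infty$ for all $\alpha>-1/2$ and $L>0$.
\end{theorem}

Here is an informal reason for the threshold. The modulus of $\phi_\epsilon$ fixes the ${\mathbb L}_2$ norm of the high frequency part of $I_\lambda$, and this norm is exponentially large. A rapidly turning phase can spread $I_\lambda$ over so long a range that its values are moderate. The same device is used for pulse compression in radar (Klauder et al.\ 1960). Spreading is not enough for the parametric rate, because $x\mapsto\rE h(x+\epsilon)$ is continuous for bounded $h$, whereas $\one(x\leq x_0)$ jumps. The kernel must have high narrow peaks, and $f_\epsilon$ must have matching ones. Peaks of width $1/\Delta$ call for a frequency band of length $\Delta$ on which $|\phi_\epsilon|$ is of constant order. Arbitrarily long bands of this kind exist exactly when $\beta<1$.

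The divergence in Theorem~\ref{th:lower} can be arbitrarily slow.

\begin{theorem}\label{th:slow}
Let $\beta,\gamma>0$ and let $0<\ell_n\to\infty$. There is an error density satisfying Assumption~\ref{as:global} for which $R_n=O(\ell_n/\sqrt n)$ for all $\alpha>-1/2$ and $L>0$.
\end{theorem}

We always have $\liminf\sqrt nR_n>0$; see (\ref{eq:local}) below. The three theorems therefore describe all the attainable rates.

\begin{corollary}
Fix $\beta,\gamma,L>0$, $\alpha>-1/2$ and a positive sequence $r_n$. An error density satisfying Assumption~\ref{as:global} and $R_n=O(r_n)$ exists if and only if
\[
\liminf_{n\to\infty}\sqrt n\,r_n>0\quad\text{when }\beta<1,\qquad
\lim_{n\to\infty}\sqrt n\,r_n=\infty\quad\text{when }\beta\geq1 .
\]
\end{corollary}

\subsection{Attainable constants}
Dattner and Reiser used Assumption~\ref{as:local} to bound the variance. Lemma~\ref{lem:est} below shows that it is not needed there. What it does provide is a lower bound. Define
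\[
\psi_n(\kappa):=K_\alpha L\Big(\frac{\kappa\ln n}{2\gamma}\Big)^{-(\alpha+1/2)/\beta},\qquad
K_\alpha:=\{\pi(2\alpha+1)\}^{-1/2}.
\]

\begin{theorem}\label{th:const}
{\rm(a)} Let Assumptions~\ref{as:global} and \ref{as:local} hold and let $L>0$. Then $R_n\asymp(\ln n)^{-(\alpha+1/2)/\beta}$ for every $\alpha>-1/2$. If $\alpha>1/2$, then
\[
\{1+o(1)\}\,\psi_n\Big(1+\frac1{2\tau}\Big)\;\leq\;R_n\;\leq\;\{1+o(1)\}\,\psi_n(1).
\]
{\rm(b)} Let $\beta,\gamma>0$, $\tau\in(0,2]$ and $1<\kappa\leq1+1/(2\tau)$. There is an error density satisfying both assumptions, with these $\beta,\gamma,\tau$, such that $R_n\sim\psi_n(\kappa)$ for all $\alpha>1/2$ and $L>0$. This asymptotic risk is attained by (\ref{eq:est}) with
\begin{equation}\label{eq:lambda}
\lambda=\big\{\kappa(\ln n-\sqrt{\ln n})/(2\gamma)\big\}^{1/\beta}.
\end{equation}
\end{theorem}

\begin{remark}
Errors with finite variance satisfy Assumption~\ref{as:local} with $\tau=2$. For $\alpha>1/2$, the most favorable of them make $n$ observations worth $n^{5/4}$ in the formula $\psi_n(1)$, and none does better. That the bias alone gives the exact constant is familiar from Butucea and Tsybakov (2008), who treat supersmooth target densities. The new feature here is the dependence on $\tau$.
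\end{remark}

\section{Discussion}
We have asked how far the rate of Dattner and Reiser (2013) can be improved by a favorable error distribution. Under both of their assumptions only the constant can be improved. Under the first alone the limit is the parametric rate, which is reached if and only if $\beta<1$.

The densities in Theorems~\ref{th:rootn} and \ref{th:slow} are not proposed as models for data. They have no finite moment of positive order, and the proof of Theorem~\ref{th:const} shows that this is unavoidable. The density in Theorem~\ref{th:rootn} is also necessarily asymmetric (Remark~\ref{rem:sym}). Our lower bounds use the absence of tail conditions on $F_X$, and Theorem~\ref{th:lower} uses both inequalities in Assumption~\ref{as:global}. We have not treated classes with tail restrictions, nor determined the constants for $\alpha\leq1/2$.

\appendix
\section*{Appendix}
\setcounter{section}{1}

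\subsection{Auxiliary results}
By translation we take $x_0=0$. The letters $c,C$ denote positive constants that may change from line to line. Besides Hoeffding's inequality we use two classical facts.

{\em Wiener's lemma} (Katznelson 2004, Section VIII.6). If $f$ is integrable and $\phi_f$ has no zero on a compact set, then $1/\phi_f=\phi_\rho$ on that set for some integrable $\rho$.

{\em Van der Corput's lemma} (Stein 1993, Section VIII.1). On a bounded interval let $\vartheta$ be real and smooth, and let $Q$ be the sum of $\sup|a|$ and the total variation of $a$. Then $|\int ae^{i\vartheta}|\leq CQ\mu^{-1/2}$ if $|\vartheta''|\geq\mu$. Also $|\int ae^{i\vartheta}|\leq CQ\mu^{-1}$ if $\vartheta'$ is monotone and $|\vartheta'|\geq\mu$. The constant is absolute.

Fix an even Schwartz probability density $b$, positive on $[-1,1]$, such that $\phi_b\geq0$ is supported in $[-1,1]$. One may take a multiple of the squared Fourier transform of an even nonnegative smooth bump on $[-1/2,1/2]$. Put $b_\Delta(x):=\Delta b(\Delta x)$. Fix also a smooth nonincreasing function $\chi$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$.

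\begin{lemma}\label{lem:est}
Under Assumption~\ref{as:global} the integral in (\ref{eq:est}) converges. For $\lambda\geq1$ we have $\sup|I_\lambda|\leq C\lambda/\Phi(\lambda)$ and
\begin{equation}\label{eq:mean}
\rE I_\lambda(x+\epsilon)=\frac1\pi\int_0^\lambda\frac{\sin\omega x}\omega\,d\omega .
\end{equation}
The bias of $\hat F_\lambda(0)$ on $\cS_\alpha(L)$ is at most $\{1+o(1)\}K_\alpha L\lambda^{-\alpha-1/2}$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Write $1/\phi_\epsilon=\phi_\rho$ on $[-1,1]$. Taking real parts, we may suppose that $\rho$ is real. Then
\[
\int_t^1\frac1\omega\Im\Big\{\frac{e^{i\omega y}}{\phi_\epsilon(\omega)}\Big\}d\omega
=\int\rho(u)\int_t^1\frac{\sin\omega(y+u)}\omega\,d\omega\,du
\]
is bounded in $(t,y)$ and converges as $t\downarrow0$. This gives the bound on $I_\lambda$ and, by dominated convergence, (\ref{eq:mean}). Hence $\rE\hat F_\lambda(0)\to F_X(0)$, and the bias is at most $\pi^{-1}\int_\lambda^\infty|\phi_X|\omega^{-1}d\omega$. As in Dattner and Reiser (2013), the Cauchy--Schwarz inequality bounds this by
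$L\{\pi^{-1}\int_\lambda^\infty\omega^{-2}(1+\omega^2)^{-\alpha}d\omega\}^{1/2}$.
\end{proof}

Let $q$ be a centered Cauchy density. By choosing its scale large we can make $\|q\|_\cS$ as small as we wish, and every mixture of translates of $q$ has norm at most $\|q\|_\cS$. Since $q(x-u)\geq cq(x)$ for bounded $u$, we have $q*f_\epsilon\geq cq$. If an integrable function $u$ has spectrum in an interval of length $\Lambda\geq1$, then $u=u*k$ for a kernel with $|k(x)|\leq C\Lambda/(1+\Lambda^2x^2)$. Therefore
\begin{equation}\label{eq:dom}
|u|\leq C\Lambda\,|u|*q .
\end{equation}

\begin{lemma}\label{lem:two}
Let Assumption~\ref{as:global} hold. Let $g\neq0$ be complex and integrable, with $\int g=0$ and spectrum in an interval of length $\Lambda\geq1$. Suppose that $|g|\leq w/2$ for a probability density $w$, and that $\|g\|_\cS+(\|w\|_\cS+\|q\|_\cS)/2\leq L$. Then
\[
R_n\geq\Big|\int_{-\infty}^0g\Big|\,\big(1-C\sqrt{n\Lambda}\,\|g*f_\epsilon\|_1\big),
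\]
where $C$ depends only on $q$ and $f_\epsilon$.
\end{lemma}

\begin{proof}
Multiply $g$ by a constant of modulus one so that $\int_{-\infty}^0g\geq0$. Put $u:=g*f_\epsilon$ and
\[
f_0:=\tfrac12\big(w+|u|*q/\|u\|_1\big),\qquad f_\pm:=f_0\pm\Re g .
\]
Both $f_\pm$ are densities in the class. By (\ref{eq:dom}), $f_0*f_\epsilon\geq c|u|/(\Lambda\|u\|_1)$. Thus $p_\pm:=f_\pm*f_\epsilon$ satisfy
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2\leq\int\frac{(p_+-p_-)^2}{p_++p_-}\leq2\int\frac{|u|^2}{f_0*f_\epsilon}\leq C\Lambda\|u\|_1^2 .
\]
The total variation distance ${\rm TV}$ between the two laws of the sample is then at most $C\sqrt{n\Lambda}\|u\|_1$. The two values of $F_X(0)$ differ by $2\int_{-\infty}^0g$. So the average of the two mean absolute errors of any estimator is at least $(1-{\rm TV})\int_{-\infty}^0g$.
\end{proof}

When $g$ is integrable with compact spectrum not containing zero, Fourier inversion gives
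\begin{equation}\label{eq:func}
\int_{-\infty}^0g=\frac i{2\pi}\int\frac{\phi_g(\omega)}\omega\,d\omega .
\end{equation}

\begin{lemma}\label{lem:random}
Let $R,\Omega\geq1$. Let $a_1,\ldots,a_M$ be independent, each uniform on a subinterval of $[0,R]$ of length $T$. With probability at least $1-CR\Omega M\exp(-cM^{1/3})$,
\[
\Big|\frac1M\sum_re^{i\omega a_r}\Big|\leq M^{-1/3}+\frac4T\qquad\text{for all }\ \tfrac12\leq|\omega|\leq\Omega .
\]
\end{lemma}

\begin{proof}
The expectation of the average has modulus at most $4/T$. By Hoeffding's inequality, a deviation above $M^{-1/3}/2$ at a given $\omega$ has probability at most $4\exp(-cM^{1/3})$. The average is $R$-Lipschitz in $\omega$, so a union bound over a grid of mesh $1/(2RM)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:rootn}}
We change the phase of the stable characteristic function $\Phi$, and then add a small positive function to recover a density.

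Fix $\delta>0$ with $\nu:=(1+\delta)\beta<1$. For $j\geq j_0$ define
\[
\lambda_j:=j^{1+\delta},\quad B_j:=[\lambda_j,\lambda_{j+1}],\quad
\Delta_j:=\lambda_{j+1}-\lambda_j,\quad\Phi_j:=\Phi(\lambda_j)=e^{-\gamma j^\nu},
\]
\[
N_j:=(\Phi_j\,j\ln^3j)^{-2},\quad M_j:=\lceil\Phi(2\Delta_j)^{-10}\rceil,\quad
T_j:=N_j/M_j,\quad A_j:=4^j .
\]
Since $\delta\beta<\nu<1$, we have $\Phi\asymp\Phi_j$ on $B_j$ and
\begin{equation}\label{eq:sizes}
\Delta_j\asymp j^\delta,\qquad\ln M_j\asymp j^{\delta\beta},\qquad
\ln N_j\sim\ln T_j\sim2\gamma j^\nu=o(\ln A_j).
\end{equation}
The integer $j_0$ is large; in particular $N_j$ increases for $j\geq j_0$. We also use numbers $D_j\in[1,2]$, which are chosen in the last step. The estimates before that step are uniform in the $D_j$, and the constants do not depend on $j_0$ until $j_0$ has been fixed. We drop the index $j$ when only one band is involved.

\subsubsection{Constructing the phase}
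By Lemma~\ref{lem:random} and (\ref{eq:sizes}) there are points $s_r\in[6rT,(6r+1)T]$, $0\leq r<M$, with
\begin{equation}\label{eq:flat}
\Big|\frac1M\sum_re^{i\omega s_r}\Big|\leq\Phi(2\Delta)^3,\qquad\tfrac12\leq|\omega|\leq\Delta .
\end{equation}
They do not depend on $D$. Put
\[
d(z):=\min\{\Delta,|\sin(z/2)|^{-1}\},\qquad
G(z):=\sum_rd(z-s_r)\one(|z-s_r|\leq2T).
\]
The intervals $[s_r-2T,s_r+2T]$ lie in $[-6N,6N]$ and are separated by gaps of length at least $T$. Hence
\begin{equation}\label{eq:G}
G\leq\Delta,\qquad\int G\leq CN\ln j,\qquad\sup_z\int_z^{z+1}G^2\leq C\Delta .
\end{equation}

Write $\omega\in B$ as $\omega=D\{t+(r+\xi)/M\}$, with integers $t$ and $0\leq r<M$ and with $0\leq\xi<1$. Define
\[
\theta_0(\omega):=(A+s_r/D)\omega+T\xi^2/(2M).
\]
Let $a$ be a function vanishing outside $B$, with total variation $\|a\|_V$ on $\rR$. We claim that, with $z:=D(x-A)$,
\begin{equation}\label{eq:osc}
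\Big|\int a\,e^{i(\theta_0-\omega x)}d\omega\Big|\leq
C\|a\|_V\Big\{\frac{G(z)}{\sqrt N}+\sum_r\frac\Delta{T+|z-s_r|}\Big\}.
\end{equation}
Indeed, the frequencies with a given $r$ contribute, up to a factor of modulus one,
\[
\frac DM\int_0^1e^{i\{T\xi^2/2-(z-s_r)\xi\}/M}S_r(\xi)\,d\xi,\qquad
S_r(\xi):=\sum_ta\Big(D\Big\{t+\frac{r+\xi}M\Big\}\Big)e^{-it(z-s_r)} .
\]
The sum $S_r$ has at most $\Delta+1$ nonzero terms. This and summation by parts give $|S_r|\leq C\|a\|_Vd(z-s_r)$. The variation of $S_r$ is at most $\|a\|_V$, and $d\geq1$. The phase has second derivative $T/M$, so by van der Corput's lemma the contribution is at most $C\|a\|_Vd(z-s_r)/\sqrt{MT}$. If $|z-s_r|>2T$, the first derivative of the phase is monotone with modulus at least $|z-s_r|/(2M)$. The contribution is then at most $C\|a\|_V\Delta/|z-s_r|$. This proves (\ref{eq:osc}).

We now remove the jumps of $e^{i\theta_0}$. The pairs $(t,r)$ cut $B$ into at most $CM\Delta$ intervals, on which $|\theta_0'|\leq2A$ and $|\theta_0''|\leq A$. Let $[u,v]$ be one of them. If $v-u\leq2/A$, put $\theta=0$ on it. Otherwise put $\theta=\theta_0$ on $[u+1/A,v-1/A]$, and continue $\theta$ linearly, with slopes of modulus at most $\pi A$, to multiples of $2\pi$ at $u$ and $v$. Then $U:=e^{i\theta}$ is continuous on $B$ and equals one at its ends. The difference $U-e^{i\theta_0}$ is supported on at most $CM\Delta$ intervals of length at most $2/A$, and has variation $O(1)$ on each. Therefore
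\begin{equation}\label{eq:junction}
\Big|\int a\,(U-e^{i\theta_0})e^{-i\omega x}d\omega\Big|\leq\frac{C\|a\|_VM\Delta}{A+|x|}.
\end{equation}
Do this in every band, put $U=1$ on $[0,\lambda_{j_0}]$, and let $U(-\omega):=\overline{U(\omega)}$.

\subsubsection{Constructing the error density}
Let
\[
k_j(x):=\frac1\pi\Re\int_{B_j}\Phi\,(U-1)e^{-i\omega x}d\omega .
\]
Apply (\ref{eq:osc}) and (\ref{eq:junction}) with $a=\Phi\one_{B_j}$, and note that $|\int ae^{-i\omega x}d\omega|\leq C\Phi_j\Delta/(1+|x|)$. In addition, $\Phi(U-1)\one_{B_j}$ is continuous and its derivative has total variation at most $CA^3$, so $|k_j(x)|\leq CA^3/(1+x^2)$. These bounds give
\[
|k_j(x)|\leq C\Phi_jN^{-1/2}G(z)+C\rho_j(x),
\]
where
\[
\rho_j(x):=\min\Big\{\Phi_j\Delta\Big(\frac M{1+|x|}+\sum_r\frac1{1+|z-s_r|}\Big),\ \frac{A^3}{1+x^2}\Big\}.
\]
Splitting the integral at $|x|=A^4$ and using (\ref{eq:sizes}), we find
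$\int\rho_j\leq C\Phi_j\Delta M\ln A+C/A\leq j^{-2}$.

The function $\rho_j$ changes by a bounded factor over distance one, so $\rho_j\leq C\rho_j*b$. The function $d$ changes by a bounded factor over distance $1/\Delta$. Each point in the support of $G$ has a one-sided neighborhood of that length in the support, so $G\leq CG*b_\Delta$. Define
\[
e_j:=\Phi_jN_j^{-1/2}\,G_j*b_{\Delta_j},\qquad g_j(x):=D_j\,e_j\big(D_j(x-A_j)\big).
\]
By (\ref{eq:G}),
\begin{equation}\label{eq:mass}
m_j:=\int g_j=\int e_j\leq\frac C{j\ln^2j}.
\end{equation}
For a suitable constant $C_0$ we thus have
\[
g:=C_0\sum_{j\geq j_0}(g_j+\rho_j*b)\geq\sum_{j\geq j_0}|k_j|,
\]
and $m:=\int g$ tends to zero as $j_0\to\infty$.

The transform $\phi_{g_j}$ vanishes for $|\omega|>D_j\Delta_j$. For $1\leq|\omega|\leq D_j\Delta_j$, (\ref{eq:flat}) bounds it by $m_j\Phi(2\Delta_j)^3$, because $G_j$ is the sum of the translates of one nonnegative function by the $s_r$. For $|\omega|\leq1$ it is at most $m_j$. Hence, on the whole line,
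\begin{equation}\label{eq:small}
|\phi_{g_j}|\leq Cm_j\Phi^3,\qquad|\phi_g|\leq Cm\Phi^3 .
\end{equation}
Let $f_0$ be the symmetric stable density with characteristic function $\Phi$, and set
\[
f_\epsilon:=\frac{f_0+\sum_jk_j+g}{1+m},\qquad\text{so that}\qquad
\phi_\epsilon=\frac{\Phi U+\phi_g}{1+m}.
\]
This is a probability density. We now fix $j_0$ so large that $1-\eta\leq|\phi_\epsilon|/\Phi\leq1+\eta$.

\subsubsection{Bounding the variance}
$1^0$. {\em The kernel.} By (\ref{eq:small}), $|1/\phi_\epsilon-(1+m)\overline U/\Phi|\leq C\Phi$. The contribution to $I_\lambda$ of this difference on $[\lambda_{j_0},\infty)$ is bounded. So is that of the frequencies below $\lambda_{j_0}$, by Lemma~\ref{lem:est}. On $B_j$ use (\ref{eq:osc}) and (\ref{eq:junction}) with $a=\one_{B_j\cap[0,\lambda]}/(\omega\Phi)$, for which $\|a\|_V\leq C/(\lambda_j\Phi_j)$. The terms not involving $G$ are at most $CM_j\Delta_j/(\Phi_jT_j)$, which is summable by (\ref{eq:sizes}). Thus, uniformly in $\lambda\geq1$,
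\[
|I_\lambda(y)|\leq C+C\sum_jh_j(y),\qquad
h_j(y):=\frac{\ln^3j}{\Delta_j}\,G_j\big(D_j(y-A_j)\big)\leq\ln^3j .
\]
The function $h_j$ vanishes for $|y-A_j|>6N_j$, so the supports are far apart. With $H:=\sum_jh_j^2$ we get from (\ref{eq:G})
\begin{equation}\label{eq:H}
I_\lambda^2\leq C+CH,\qquad\sup_y\int_y^{y+1}H\leq C .
\end{equation}

$2^0$. {\em The part of $f_\epsilon$ without peaks.} Define $e_j^*$ and $g_j^*$ like $e_j$ and $g_j$, with $b_{\Delta_j}\one_{[-1,1]}$ in place of $b_{\Delta_j}$. Then $g_j^*\leq g_j$, and $g_j^*(u)=0$ for $|u-A_j|>7N_j$. For $|z|>1$ we have $b_{\Delta_j}(z)\leq C/(1+z^2)$. So $\sum_j(g_j-g_j^*+\rho_j*b)$ is bounded by a mixture, of finite total weight, of translates of $(1+u^2)^{-1}$. The density $f_0$ is bounded and unimodal. Since $f_\epsilon\leq f_0+2g$, (\ref{eq:H}) yields
\begin{equation}\label{eq:pairs}
\rE I_\lambda^2(x+\epsilon)\leq C+C\sum_{j,l}v_{jl}(x),\qquad
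v_{jl}(x):=\int h_j^2(x+u)g_l^*(u)\,du .
\end{equation}

$3^0$. {\em The terms with $j\neq l$.} Suppose $v_{jl}(x)>0$ and let $J:=\max(j,l)$. Then $|x-(A_j-A_l)|\leq13N_J$, so $4^J/2<|x|<2\cdot4^J$. Hence $x$ determines $J$. There are three cases.

The terms with $l=J$ add up to at most $m_J\ln^6J\leq C$.

Among the terms with $j=J$ and $J/2<l<J$ at most one is nonzero, since these $A_l$ differ by more than $2^J>26N_J$. That term is at most $m_l\ln^6J\leq C$.

Finally let $j=J$ and $l\leq J/2$. Then $28N_l<T_J$ by (\ref{eq:sizes}). So at most one of the intervals that make up the support of $G_J$ contributes to $v_{Jl}(x)$. The formula for the Poisson kernel gives
\[
d(z)^2\leq C\Delta\sum_{t\in\mathbb Z}e^{-|t|/\Delta}e^{itz}.
\]
Using this bound, then $g_l^*\leq g_l$, and then (\ref{eq:small}), we obtain
\[
v_{Jl}(x)\leq C\,\frac{\ln^6J}{\Delta_J}\sum_{t\in\mathbb Z}|\phi_{g_l}(tD_J)|\leq Cm_l .
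\]
Altogether $\sum_{j\neq l}v_{jl}(x)\leq C$ for all $x$.

$4^0$. {\em The terms with $j=l$, and the choice of $D_j$.} We have $v_{jj}(x)=V_j(D_jx)$, where
\[
V_j(z):=\frac{\ln^6j}{\Delta_j^2}\int G_j^2(z+w)e_j^*(w)\,dw
\]
does not depend on $D_j$. By (\ref{eq:G}) and (\ref{eq:mass}),
\[
V_j\leq\frac{C\ln^4j}j,\qquad\sup_z\int_z^{z+1}V_j\leq\frac{C\ln^4j}{j^{1+\delta}} .
\]
Also $V_j$ vanishes for $|z|>13N_j$. It is $N_j$-Lipschitz, since $G_j^2$ has total variation at most $CN_j\Delta_j^2$ and $e_j^*\leq\Phi_jN_j^{-1/2}\Delta_j$.

Let the $D_j$ be independent and uniform on $[1,2]$, and write $\rE_D$ for expectation over them. Let $W_k(x)$ be the sum of $V_j(D_jx)$ over $j\geq j_0$ with $2^k\leq j<2^{k+1}$. Since $\rE_DV_j(D_jx)$ is the average of $V_j$ between $x$ and $2x$,
\[
\rE_DW_k(x)\leq Ck^4\min\{1,\ 2^{-\delta k}(1+|x|^{-1})\}.
\]
There are at most $2^k$ summands, each in $[0,Ck^42^{-k}]$. By Hoeffding's inequality,
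\[
P\{W_k(x)>\rE_DW_k(x)+k^{-2}\}\leq\exp(-c2^kk^{-12}).
\]
By the support and Lipschitz bounds, a fixed grid of $\exp(C2^{\nu k})$ points determines $\sup_x(W_k-\rE_DW_k)$ to within $k^{-2}$. As $\nu<1$, a union bound and the Borel--Cantelli lemma show that, almost surely, this supremum is at most $2k^{-2}$ for all large $k$. Fix such a realization of $(D_j)$. For the remaining $k$ use $W_k\leq Ck^4$. Summing over $k$ and returning to (\ref{eq:pairs}), we conclude that
\begin{equation}\label{eq:second}
\sup_{\lambda\geq1}\rE I_\lambda^2(x+\epsilon)\leq C\{1+\ln^5(1+|x|^{-1})\},\qquad x\neq0 .
\end{equation}

For $F_X\in\cS_\alpha(L)$ and $0<u\leq1$, the Cauchy--Schwarz inequality gives
\[
P(|X|\leq u)\leq C\,\rE b(X/u)\leq Cu\int_{-1/u}^{1/u}|\phi_X|\leq CLu^{1/2+\min(\alpha,0)}.
\]
So the integral of the right side of (\ref{eq:second}) with respect to $F_X$ is bounded over the class. This proves the variance bound. The last assertion of the theorem follows from Lemma~\ref{lem:est}. \qed

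\subsection{Proof of Theorem \ref{th:lower}}
$1^0$. Choose $q$ with $\|q\|_\cS\leq L/2$. Let $g\neq0$ be integrable with spectrum in $[j-1,j+1]$, where $j\geq2$. Apply Lemma~\ref{lem:two} to $cg/(\sqrt n\|g*f_\epsilon\|_1)$, with $c$ small and $w=|g|*q/\|g\|_1$. By (\ref{eq:dom}) its hypotheses hold for all large $n$. Therefore, for any $\beta>0$,
\begin{equation}\label{eq:local}
\liminf_{n\to\infty}\sqrt nR_n\geq c\,\Big|\int_{-\infty}^0g\Big|\Big/\|g*f_\epsilon\|_1,
\end{equation}
with $c$ independent of $g$ and $j$. Suppose, for a contradiction, that the left side is finite.

Put $\zeta_j(\omega):=\phi_b(\omega-j)$. By Wiener's lemma, for each $y$ there is an integrable $g$ with $\phi_g=\zeta_je^{i\omega y}/\phi_\epsilon$. For this $g$ we have $\|g*f_\epsilon\|_1=\|b\|_1=1$. By (\ref{eq:func}) and (\ref{eq:local}), the functions
\[
h_j(y):=\int\frac{\zeta_j(\omega)e^{i\omega y}}{\omega\phi_\epsilon(\omega)}\,d\omega
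\]
satisfy
\begin{equation}\label{eq:hb}
\sup_{j\geq2}\|h_j\|_\infty<\infty .
\end{equation}

$2^0$. Let $f_j$ have Fourier transform $\zeta_j\phi_\epsilon$. Then $|f_j|\leq\mu:=b*f_\epsilon$, which is a probability density. Fubini's theorem, Plancherel's theorem and Assumption~\ref{as:global} give
\[
\int h_jf_j=\int\frac{\zeta_j^2}\omega\,d\omega\geq\frac cj,\qquad
\|f_j\|_2\leq C\Phi(j-1),\qquad\|h_j\|_2\leq\frac C{j\Phi(j+1)} .
\]
For a small $\eta>0$ let
\[
Z_j:=\big\{y:\ \eta\Phi(j+1)^2\leq|f_j(y)|\leq\eta^{-1}j\Phi(j-1)^2\big\}.
\]
On the set where $|f_j|$ is above the upper level, the integral of $|h_jf_j|$ is at most
\[
\frac{\eta\,\|h_j\|_\infty\|f_j\|_2^2}{j\Phi(j-1)^2}\leq\frac{C\eta}j .
\]
On the set where it is below the lower level, the integral is at most
\[
\|h_j\|_2\{\eta\Phi(j+1)^2\|f_j\|_1\}^{1/2}\leq\frac{C\sqrt\eta}j .
\]
Fix $\eta$ small enough, independently of $j$. Using (\ref{eq:hb}) once more, we obtain
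\begin{equation}\label{eq:Z}
\int_{Z_j}|f_j|\geq\frac cj,\qquad j\geq2 .
\end{equation}

$3^0$. Let $y\in\bigcup_jZ_j$ and let $l$ be the first index with $y\in Z_l$. Then $\mu(y)\geq\eta\Phi(l+1)^2$. Since $\beta\geq1$, we have $(j-1)^\beta-(l+1)^\beta\geq j-l-2$ for $j\geq l+2$. Hence, for all $j\geq l$,
\[
|f_j(y)|\one_{Z_j}(y)\leq\mu(y)\min\{1,\ Cje^{-2\gamma(j-l)}\}.
\]
These minima add up to at most $C\ln l$. It follows that $\sum_{j\geq2}|f_j|\one_{Z_j}/\ln j\leq C\mu$ everywhere. Integrating and using (\ref{eq:Z}) gives $\sum_{j\geq2}1/(j\ln j)<\infty$, which is false. \qed

\begin{remark}\label{rem:sym}
If $f_\epsilon$ is symmetric and satisfies Assumption~\ref{as:global}, then $\phi_\epsilon>0$ and $h_j(0)\geq c/\{j\Phi(j-1)\}$. This contradicts (\ref{eq:hb}). So for symmetric errors $\sqrt nR_n\to\infty$ for every $\beta>0$.
\end{remark}

\subsection{Proof of Theorem \ref{th:slow}}
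We add to a given density a sequence of components, each concentrated near points whose short sums are far apart. Sets with this kind of independence are a classical tool in the study of convolution algebras (Rudin 1962, Chapter 5).

\subsubsection{Reduction to a band-limited functional}
Let $f_0$ be any density satisfying Assumption~\ref{as:global}. One is constructed, independently of this proof, for Theorem~\ref{th:const}(b). Put $p_k:=\eta2^{-k}$. We take
\[
f_\epsilon:=(1-\eta)f_0+\sum_{k\geq1}p_ke_k,
\]
where the densities $e_k$ will satisfy $|\phi_{e_k}(\omega)|\leq\Phi(\omega)$ for $|\omega|\geq1$. Fix $\eta$ small. Then, for any such $e_k$, Assumption~\ref{as:global} holds, and the transforms of all partial sums are bounded by $c_2\Phi$ with a fixed $c_2$.

Choose $\omega_k\geq1$ with $4c_2\Phi(\omega_k)\leq p_k$ and $\int_{\omega_k}^\infty\Phi\leq p_k$. Choose $n_1<n_2<\cdots$ such that
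\[
\ell_n\geq\omega_k/\Phi(2\omega_k)+1/p_k\qquad\text{for }n\geq n_k .
\]
Put $\delta_k:=1/n_{k+1}$ and $\Lambda_k:=2\omega_k+\exp(n_{k+1})$. Define
\[
\bar I_\lambda:=-\int_1^2I_{t\lambda}\,\chi'(t)\,dt,\qquad
J_\lambda(x):=\rE\bar I_\lambda(x+\epsilon)=\frac1\pi\int_0^\infty\chi\Big(\frac\omega\lambda\Big)\frac{\sin\omega x}\omega\,d\omega .
\]
The function $u:=J_{\Lambda_k}-J_{\omega_k}$ does not depend on $f_\epsilon$. It is a Schwartz function, bounded by an absolute constant, with $|\phi_u|\leq1$ and spectrum in $\{\omega_k\leq|\omega|\leq2\Lambda_k\}$.

We shall construct $e_k$ and $h_k$ so that, with $C$ independent of $k$,
\begin{equation}\label{eq:goal}
\|h_k\|_\infty\leq C/p_k,\qquad\sup_x|\rE h_k(x+\epsilon)-u(x)|\leq C\delta_k .
\end{equation}
For $n_k\leq n<n_{k+1}$ we then use the estimator $\frac12-\frac1n\sum_j(\bar I_{\omega_k}+h_k)(Y_j)$. By Lemma~\ref{lem:est} its standard deviation is $O(\ell_n/\sqrt n)$ and its bias is $O(\delta_k+\Lambda_k^{-\alpha-1/2})=O(1/n)$. Thus (\ref{eq:goal}) implies the theorem.

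\subsubsection{The inductive construction}
Write ${\cal T}_fh(x):=\int h(x+y)f(y)\,dy$. At stage $k$ let $p:=p_k$ and $f:=(1-\eta)f_0+\sum_{l<k}p_le_l$. For a large $\Omega$ define real, integrable, band-limited functions $u_s$ and $w_s$, $s\geq0$, by
\[
\phi_{u_s}(\omega):=\frac{\phi_u(\omega)\{-\overline{\phi_f(\omega)}\}^s}{\{p\,\phi_b(\omega/\Omega)\}^{s+1}},\qquad
w_s:=p\,{\cal T}_{b_\Omega}u_s .
\]
Then $w_0=u$ and $w_{s+1}=-{\cal T}_fu_s$. Fix $\Omega$ so large that $\phi_b(\omega/\Omega)\geq1/2$ on the spectrum of $u$ and $\|pu_0-u\|_\infty\leq1$. By Fourier inversion and the choice of $\omega_k$,
\[
\|u_s\|_\infty\leq C2^{-s}/p,\qquad\|w_s\|_\infty\leq C2^{-s}.
\]
Fix $r$ with $2^{-r}\leq\delta_k$, and let $Q:=\sum_{s\leq r}(|u_s|+|w_s|)$. By (\ref{eq:dom}), $\sum_{t\in\mathbb Z}\sup_{[t,t+1]}Q<\infty$. Hence there is $\rho\geq1$ with the following property. For any finite set of points $a$ at mutual distances at least $\rho$, and any $x$, the sum of $Q(x-a)$ over all but the nearest point is at most $\delta_k$.

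Draw $a_1,\ldots,a_N$ independently and uniformly from $[0,\rho N^{2r+3}]$, and let $a_S:=\sum_{j\in S}a_j$. Consider the $O(N^{r+1})$ points
\begin{equation}\label{eq:points}
a_S\quad\text{and}\quad a_S-a_j,\qquad1\leq|S|\leq r,\quad j\notin S .
\end{equation}
The difference of any two is a nontrivial integer combination of the $a_j$, so it lies in $[-\rho,\rho]$ with probability at most $2N^{-2r-3}$. By this and Lemma~\ref{lem:random}, for every large $N$ there is a realization in which the points (\ref{eq:points}) are $\rho$-separated and
\[
e_k:=\frac1N\sum_jb_\Omega(\cdot-a_j)
\]
satisfies $|\phi_{e_k}(\omega)|\leq\Phi(\Omega)\one(|\omega|\leq\Omega)\leq\Phi(\omega)$ for $|\omega|\geq1$. The separation gives $\|e_k\|_\infty=O(1/N)$. Take $N$ so large that $r/N\leq\delta_k$ and
\begin{equation}\label{eq:later}
\|e_k\|_\infty\|h_l\|_1\leq\delta_l\qquad\text{for all }l<k .
\end{equation}
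Define the integrable function
\[
h_k:=\sum_{s=0}^{r-1}\ \sum_{|S|=s+1}u_s(\cdot-a_S).
\]
By the choice of $\rho$, $\|h_k\|_\infty\leq C/p$. Distinguishing $j\in S$ from $j\notin S$ in the second line, we compute
\begin{align*}
{\cal T}_fh_k&=-\sum_{s=1}^r\sum_{|S|=s}w_s(\cdot-a_S),\\
p\,{\cal T}_{e_k}h_k&=\sum_{s=0}^{r-1}\Big(1-\frac sN\Big)\sum_{|S|=s}w_s(\cdot-a_S)
+\frac1N\sum_{s=0}^{r-1}\sum_{|S|=s+1}\sum_{j\notin S}w_s(\cdot-a_S+a_j).
\end{align*}
Thus ${\cal T}_{f+pe_k}h_k-u$ is a sum with one term centered at each of the points (\ref{eq:points}). Each term is bounded by the corresponding translate of $Q$, and also by $C(2^{-r}+r/N)\leq C\delta_k$. So the sum is at most $C\delta_k$ in modulus. By (\ref{eq:later}), all later components of $f_\epsilon$ together change $\rE h_k(x+\epsilon)$ by at most $\delta_k$. This proves (\ref{eq:goal}). \qed

\subsection{Proof of Theorem \ref{th:const}}
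\subsubsection{The upper bound}
Suppose that, for some $\kappa\geq1$,
\begin{equation}\label{eq:kernel}
\sup|I_\lambda|\leq C\lambda^C\Phi(\lambda)^{-1/\kappa},\qquad\lambda\geq1 .
\end{equation}
With the cut-off (\ref{eq:lambda}) the variance is at most $C\lambda^Ce^{-\sqrt{\ln n}}=o\{\psi_n(\kappa)^2\}$. By Lemma~\ref{lem:est} the maximal risk is then at most $\{1+o(1)\}\psi_n(\kappa)$. The same lemma gives (\ref{eq:kernel}) with $\kappa=1$, which proves the upper bounds in (a).

\subsubsection{The lower bound}
We prove the lower bounds under Assumption~\ref{as:global} and the condition
\begin{equation}\label{eq:tail}
P(|\epsilon|>N)=O(N^{-t}),
\end{equation}
where $t>0$ is arbitrary and takes the place of $\tau$. Assumption~\ref{as:local} implies (\ref{eq:tail}) with $t=\tau$. Indeed, for an independent copy $\epsilon'$ the truncation inequality gives
\[
P(|\epsilon-\epsilon'|>2N)\leq N\int_{-1/N}^{1/N}(1-|\phi_\epsilon|^2)=O(N^{-\tau}),
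\]
and the left side is at least $P(|\epsilon|>3N)P(|\epsilon'|\leq N)$.

Fix a small $\eta>0$ and choose $q$ with $\|q\|_\cS\leq\eta L$. There is a real Schwartz function $g_0$, with compact spectrum in $\{|\omega|\geq1\}$, such that
\[
\frac1{2\pi}\int|\phi_{g_0}|^2|\omega|^{2\alpha}d\omega=1,\qquad
\Big|\int_{-\infty}^0g_0\Big|\geq(1-\eta)K_\alpha .
\]
By (\ref{eq:func}), it suffices to let $\phi_{g_0}$ approximate a real multiple of $i\,{\rm sign}(\omega)|\omega|^{-2\alpha-1}\one(|\omega|\geq1)$. Put $\kappa:=1+1/(2t)$ and
\[
\lambda:=\{(1+\eta)\kappa\ln n/(2\gamma)\}^{1/\beta},\qquad g(x):=L_0\lambda^{1/2-\alpha}g_0(\lambda x),
\]
so that $\|g\|_\cS\to L_0$.

If $\alpha>1/2$, the hypotheses of Lemma~\ref{lem:two} hold for large $n$ with $L_0=(1-2\eta)L$ and $w=q$. If $\alpha\leq1/2$, take $w=(1-a)q+a\lambda q(\lambda\cdot)$ with $a=c_3\lambda^{-\alpha-1/2}$. Then $\|w\|_\cS\leq\eta L+Cc_3$, and the hypotheses hold when first $c_3$ and then $L_0$ are chosen as small constants.

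Split the integral of $|g*f_\epsilon|$ at $|y|=2N$. For $N\geq1$,
\[
\|g*f_\epsilon\|_1\leq2\sqrt N\,c_1\Phi(\lambda)\|g\|_2+\|g\|_1P(|\epsilon|>N)+\int_{|x|>N}|g|
\leq C\sqrt\lambda\,\{\sqrt N\Phi(\lambda)+N^{-t}\}.
\]
With $N=\Phi(\lambda)^{-2/(1+2t)}$ this is at most $C\sqrt\lambda\,\Phi(\lambda)^{1/\kappa}=C\sqrt\lambda\,n^{-(1+\eta)/2}$. Lemma~\ref{lem:two}, with $\Lambda=O(\lambda)$, gives
\[
R_n\geq\{1-o(1)\}(1-\eta)K_\alpha L_0\lambda^{-\alpha-1/2}.
\]
This is the claimed order for every $\alpha>-1/2$. For $\alpha>1/2$, letting $\eta\downarrow0$ gives $\liminf R_n/\psi_n(\kappa)\geq1$. Part (a) is proved.

\subsubsection{Constructing the error density}
Given $\kappa$ as in (b), let $t:=1/\{2(\kappa-1)\}$, so that $t\geq\tau$. It suffices to find a density satisfying both assumptions, (\ref{eq:kernel}) and (\ref{eq:tail}).

Let $p$ be the density proportional to $(1+|x|)^{-1-t}\ln^{-2}(e+|x|)$, and put $w:=p*p*b$. Then $w$ is even, has a finite moment of order $t$, and satisfies $w\geq cp$. Its transform is nonnegative and supported in $[-1,1]$. Let $\zeta$ be smooth and even, with $0\leq\zeta\leq1$, vanishing near zero and equal to one wherever $\phi_w\leq1/2$. Let $\theta$ be smooth and odd, vanishing on $[-1,1]$, with
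\[
\theta'(\omega)=\omega^{-4\beta-1}\exp\{2\gamma\omega^\beta/(1+2t)\}\qquad\text{for large }\omega .
\]
Let $k$ be the real function with Fourier transform $\zeta\Phi e^{i\theta}$. We claim that $|k|\leq Cp$.

For large $j$, on the interval of positive $\omega$ where $2^{j-1}\leq\theta'\leq2^{j+1}$, we have
\begin{equation}\label{eq:chirp}
\omega\asymp j^{1/\beta},\qquad\theta''\asymp2^jj^{1-1/\beta},\qquad
\Phi\asymp\sigma_j:=(2^jj^{4+1/\beta})^{-t-1/2}.
\end{equation}
Decompose $k$ with the multipliers $\chi(2^{-j}\theta')-\chi(2^{1-j}\theta')$, $j$ large. This writes $k$ as a Schwartz function plus pieces $k_j$. Van der Corput's lemma gives
\[
|k_j|\leq C\sigma_j(2^jj^{1-1/\beta})^{-1/2}\leq C2^{-j(1+t)}j^{-2}.
\]
So the pieces with $2^{j+2}>|x|$ add up to at most $Cp(x)$.

If $|x|\geq2^{j+2}$, then $|\theta'-x|\geq|x|/2$ on the spectrum of $k_j$. There the derivatives of order $s$ of $\theta'$ are $O(2^jj^s)$, and those of the amplitude are $O(\sigma_jj^s)$. Integrating by parts $s$ times gives $|k_j(x)|\leq C_s\sigma_jj^{s+1/\beta}|x|^{-s}$. With $s>t+1$ these pieces also add up to at most $Cp(x)$. The claim follows.

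Consequently $f_\epsilon:=w+c_4k$ is a probability density for small $c_4>0$, and it satisfies (\ref{eq:tail}). Its characteristic function is positive on $[-1,1]$ and equals $c_4\Phi e^{i\theta}$ outside, which gives Assumption~\ref{as:global}. Near zero,
\[
1-\phi_\epsilon(\omega)=\int(1-\cos\omega x)w(x)\,dx\leq2|\omega|^\tau\int|x|^\tau w(x)\,dx ,
\]
which gives Assumption~\ref{as:local}.

It remains to bound $I_\lambda$. By Lemma~\ref{lem:est}, any fixed range of low frequencies contributes $O(1)$. By (\ref{eq:chirp}) and van der Corput's lemma, the frequencies in $[0,\lambda]$ with $2^j\leq\theta'\leq2^{j+1}$ contribute at most
\[
C\sigma_j^{-1}(2^jj^{1-1/\beta})^{-1/2}\leq Cj^C2^{jt}.
\]
Only indices with $2^j\leq\exp\{2\gamma\lambda^\beta/(1+2t)\}$ occur. Since $2t/(1+2t)=1/\kappa$, summing over them gives (\ref{eq:kernel}). \qed

\begin{thebibliography}{99}
\bibitem{BG} Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. {\em Ann. Statist.} {\bf 49}, 615--649.
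\bibitem{BT} Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. {\em Theory Probab. Appl.} {\bf 52}, 24--39 and 237--249.
\bibitem{CH} Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. {\em J. Amer. Statist. Assoc.} {\bf 83}, 1184--1186.
\bibitem{DGJ} Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. {\em Ann. Statist.} {\bf 39}, 2477--2501.
\bibitem{DR} Dattner, I. and Reiser, B. (2013). Estimation of distribution functions in measurement error models. {\em J. Statist. Plann. Inference} {\bf 143}, 479--493. arXiv:1009.2522.
\bibitem{Fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Ann. Statist.} {\bf 19}, 1257--1272.
\bibitem{GK} Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491.
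\bibitem{HL} Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. {\em Ann. Statist.} {\bf 36}, 2110--2134.
\bibitem{Kat} Katznelson, Y. (2004). {\em An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press.
\bibitem{Kl} Klauder, J. R., Price, A. C., Darlington, S. and Albersheim, W. J. (1960). The theory and design of chirp radars. {\em Bell System Tech. J.} {\bf 39}, 745--808.
\bibitem{MMB} Mynbaev, K., Martins-Filho, C. and Brown, C. (2026). Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152.
\bibitem{Pen} Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. {\em Ann. Statist.} {\bf 45}, 1516--1541.
\bibitem{Rud} Rudin, W. (1962). {\em Fourier Analysis on Groups}. Interscience.
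\bibitem{ST} S\"ohl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. {\em Electron. J. Stat.} {\bf 6}, 2486--2518.
\bibitem{St} Stein, E. M. (1993). {\em Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.
\end{thebibliography}

\end{document}
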